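# On the Noise Needed to Escape Shallow Local Minima

Claude

*Autonomous unpublished manuscript*

## Abstract

A smooth nonconvex risk $F$ on $\mathbb R^d$ is often available only through an approximation $f$ with $\|F-f\|_\infty\le\nu$, and $f$ may have many shallow local minima that $F$ lacks. Jin, Liu, Ge and Jordan (2018) proved that polynomially many values of $f$ locate an $\epsilon$-approximate local minimum of $F$ up to the error threshold $\epsilon^{1.5}/d$. They also asked whether large injected noise is needed for this task.

We determine the threshold at every noise level, up to polylogarithmic factors. For algorithms whose random perturbations are at most $r\le1$ times the natural step length, it is
$$\epsilon^{1.5}\cdot\max\{d^{-9/4},\ r\,d^{-3/2},\ r^2/d\}.$$
Thus the optimal tolerance requires noise about as long as the escape step itself, and the threshold for deterministic algorithms is $\epsilon^{1.5}/d^{9/4}$. We also determine the tradeoff for smoothness of every order $p$. The exponent of the dimension is $p/2$ with unrestricted noise and $\frac{p+1}{2}(1+\frac12+\dots+\frac1p)$ with none.

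## 1 Introduction

Random perturbations are the standard remedy for spurious local minima. Simulated annealing and Langevin dynamics perturb the iterates, while smoothing methods perturb the points at which the objective is evaluated. It is natural to ask how much of this noise is necessary, and how much could be replaced by a careful deterministic search.

Jin et al. (2018) gave a framework in which this question can be made precise. The target $F$, such as a population risk, is smooth. The algorithm sees a function $f$, such as an empirical risk, about which it knows only that
$$\|F-f\|_\infty\le\nu .$$
The goal is an approximate local minimum of $F$. Their algorithm, ZPSGD, succeeds for $\nu\lesssim\epsilon^{1.5}/d$, and no algorithm with polynomially many queries does substantially better.

Part of their motivation was to avoid the large noise of annealing and Langevin methods, and ZPSGD does add little noise to its iterates. Its *queries*, however, are displaced by random vectors of length about $\sqrt{\epsilon/\rho}$, where $\rho$ is the Lipschitz constant of the Hessian. This is the full length of a step that escapes a saddle point. Two questions therefore remain: **(1) Is noise of this size necessary? (2) What is the largest error that can be tolerated with less noise, or with none?**

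We answer both. The table gives the threshold for algorithms with polynomially many queries and noise of length $r\sqrt{\epsilon/\rho}$. In each row the upper and lower bounds match up to polylogarithmic factors.

| Noise radius | Threshold for $\nu/\sqrt{\epsilon^3/\rho}$ | Optimal Hessian estimate |
|---|---|---|
| $0\le r\le d^{-3/4}$ | $d^{-9/4}$ | two differences with unequal steps |
| $d^{-3/4}\le r\le d^{-1/2}$ | $r\,d^{-3/2}$ | one difference of smoothed gradients |
| $d^{-1/2}\le r\le1$ | $r^2/d$ | smoothing |
| $r\ge1$ | $1/d$ (Jin et al., 2018) | smoothing |

In particular, the noise in ZPSGD cannot be reduced by more than a polylogarithmic factor without losing tolerance. This remains true if the algorithm may add any polynomial amount of deterministic exploration, at any distance and on any scale.

The main work is the lower bound. Given an arbitrary set of polynomially many points, we construct a smooth function that has a saddle near every one of them, yet is of size only about $d^{-9/4}$ on the set. The construction extends to every order of smoothness and explains why harmonic numbers appear in the exponents.

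### 1.1 Related Work

Optimization under uniformly bounded error was studied for convex targets by Belloni et al. (2015), Singer and Vondrák (2015), and Risteski and Li (2016). Zhang et al. (2017) and Jin et al. (2018) treated nonconvex targets, and the latter is the closest work to ours. Gong et al. (2022) extended its lower bound to quantum algorithms. Loginov et al. (2026) studied admissible errors for highly smooth convex functions. These thresholds concern algorithms with unrestricted randomness. From this literature we take the idea of hiding a random direction and erasing the target wherever it is small.

In derivative-free optimization, it is classical that forward differences estimate an $\ell$-Lipschitz gradient to accuracy $O(\sqrt{d\ell\nu})$; see Berahas et al. (2022) and Chaudhry and Scheinberg (2025). This is the case $p=1$, $r=0$ of our upper bound. For Hessians, the usual entrywise analysis of equal-step differences gives tolerance $d^{-3}$, which we improve to the optimal $d^{-9/4}$.

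Separations between deterministic and randomized algorithms are known for *exact* oracles. Jordan et al. (2023), Kornowski (2026), and Ding and Yuan (2026) proved them for nonsmooth functions. Peng et al. (2026) proved one under a bound on the Hessian trace. Our targets are smooth, and with exact values they can be handled deterministically in polynomial time.

We use several classical tools. Smoothing kernels that reproduce polynomials appear in Polyak and Tsybakov (1990). The hard function uses the inverse-distance weights of Shepard (1968), in the spirit of the extension arguments of Whitney (1934), Johnson and Lindenstrauss (1984), and Lee and Naor (2005). It combines several scales through the interpolation polynomials of Goncharov (1930). The new step is to let the nodes of these polynomials depend on the position, at harmonically spaced scales.

## 2 Preliminaries

**Notation.** For a tensor $T$, let $\|T\|$ be the supremum of $T[u_1,\dots,u_k]$ over unit vectors, and write $T[u^k]=T[u,\dots,u]$. The product and chain rules hold in this norm with dimension-free constants. The symbols $\lesssim$ and $O(\cdot)$ hide constants that depend only on the order of smoothness $p$. We write $H_j=1+\frac12+\dots+\frac1j$.

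**Objectives.** The target has a $\rho$-Lipschitz $p$-th derivative, and the main case is $p=2$. The natural *step length* at accuracy $\epsilon$ is
$$s=(\epsilon/\rho)^{1/p}.$$
Replacing $F$ by $F(s\,\cdot)/(\epsilon s)$ gives *normalized units*, in which $\rho=\epsilon=s=1$.

**Definition 1** (Nesterov and Polyak, 2006). For $p=2$, a point $x$ is an **$\epsilon$-second-order stationary point** ($\epsilon$-SOSP) if $\|\nabla F(x)\|\le\epsilon$ and $\lambda_{\min}(\nabla^2F(x))\ge-\sqrt{\rho\epsilon}$.

**Measuring noise.** We measure how far an algorithm's queries scatter on a benign input. Let $B$ be the given bound on $|F|$. A *reference function* is a $C^\infty$ function $F_0$ with $|F_0|\le B/2$ and $\|\nabla^kF_0\|\le\rho s^{p+1-k}/2$ for $1\le k\le p+1$. The zero function is an example, and so is a shallow bowl.

**Definition 2.** Let $N\ge10$ and $r\in[0,\infty]$. An algorithm has **noise radius $r$ with budget $N$** if there are a reference function $F_0$ and a nonempty set $Q$ of at most $N$ points with the following property. When run on $F_0$, with probability at least $0.9$, the algorithm makes at most $N$ queries, and its queries and output all lie within distance $rs$ of $Q$.

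The set $Q$ is arbitrary, so restarts, line searches and interpolation stencils do not count as noise. Among algorithms with polynomially many queries:

- Deterministic algorithms have radius $0$, as do those that use logarithmically many random bits.
- An algorithm that perturbs a deterministic sequence of points by vectors of length at most $rs$ has radius $r$, whatever the distribution of those vectors.
- Every algorithm has radius $\infty$.

The condition is needed on only one reference function. A method that would wander on a flat input can therefore be tested on a bowl instead.

## 3 Main Results

We work under the assumption of Jin et al. (2018).

**Assumption A.** The function $F:\mathbb R^d\to\mathbb R$ satisfies $|F|\le B$, its gradient is $\ell$-Lipschitz, and its Hessian is $\rho$-Lipschitz. The function $f$ is measurable, and $\|F-f\|_\infty\le\nu$.

**Problem 1.** Given access to values of $f$, find an $\epsilon$-SOSP of $F$.

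All our thresholds are given by one formula:
$$\theta_p(r)=d^{-p/2}\prod_{j=1}^p\max\big\{\min(r,1),\ d^{-H_j/2}\big\}.\tag{1}$$
For $r\le1$ we have $\theta_2(r)=\max\{d^{-9/4},\,rd^{-3/2},\,r^2/d\}$.

### 3.1 Optimal algorithm at every noise radius

Algorithm 1 alternates standard gradient and negative-curvature steps. Its tolerance comes from the derivative estimates, which are outlined in Section 4.1 and defined in Appendix A.

> **Algorithm 1** (normalized units). Starting from any $x$, repeat:
>
> 1. Use the estimator (4) to compute $g\approx\nabla F(x)$ and, after symmetrizing, $M\approx\nabla^2F(x)$.
> 2. If $\|g\|>0.9$, set $x\leftarrow x-g/\ell$.
> 3. Otherwise, if $\lambda_{\min}(M)<-0.9$, take a corresponding unit eigenvector $u$ with $\langle g,u\rangle\le0$ and set $x\leftarrow x+u$.
> 4. Otherwise, return $x$.

**Theorem 3 (Upper bound).** There is a constant $c_0>0$ such that the following holds for all $r\in[0,\infty]$ and $\delta\in(0,1)$. If Assumption A holds with
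$$\nu\le c_0\,\epsilon s\,\theta_2(r),$$
then Algorithm 1 solves Problem 1 with probability $1-\delta$. Its numbers of queries and arithmetic operations are polynomial in $d$, $B/(\epsilon s)$, $\ell/\sqrt{\rho\epsilon}$ and $\log(1/\delta)$. It has noise radius $r$ with a polynomial budget.

On every input, the algorithm's only source of randomness is the perturbation of its queries by vectors of length at most $rs$. For $r<d^{-3/4}$ it is deterministic. The next theorem shows that its tolerance is optimal.

**Theorem 4 (Lower bound).** There is a constant $C$ such that the following holds. Let $N\ge10$, $r\in[0,\infty]$ and $\Lambda=\lceil\log_2(Nd)\rceil^{C}$. Suppose that $d\ge\Lambda$, $B\ge\Lambda\epsilon s$, $\ell\ge\Lambda\sqrt{\rho\epsilon}$, and
$$\nu\ge\Lambda\,\epsilon s\,\theta_2(r).$$
For every algorithm with noise radius $r$ and budget $N$, there is a pair $(F,f)$ satisfying Assumption A on which it fails to solve Problem 1 with probability at least $0.8$. Both functions are $C^\infty$, and the conclusion holds even if each query also returns all derivatives of $f$.

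For polynomial budgets, $\Lambda$ is polylogarithmic and the two theorems match.

Beyond the threshold, the required budget grows quickly. If $B/(\epsilon s)$, $\ell/\sqrt{\rho\epsilon}$ and $\nu/(\epsilon s\,\theta_2(r))$ all exceed a fixed positive power of $d$, then the budget must be $\exp(d^{\Omega(1)})$. In this regime, deterministic algorithms need $\exp(d^{\Omega(1)})$ queries at the error level that ZPSGD handles in polynomial time. We do not determine the optimal exponent in this superpolynomial bound.

### 3.2 Extension: Smoothness of any order

**Problem 2.** Fix $p\ge1$. Suppose that $|F|\le B$, that $\nabla^pF$ is $\rho$-Lipschitz, and that $f$ is measurable with $\|F-f\|_\infty\le\nu$. Using values of $f$, find $x$ such that
$$F(y)\ge F(x)-2\epsilon s\qquad\text{whenever }\|y-x\|\le s .$$

For $p=1$ this is first-order stationarity: every solution has $\|\nabla F(x)\|\le5\epsilon/2$, and every point with $\|\nabla F(x)\|\le3\epsilon/2$ is a solution.

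**Theorem 5.** For every fixed $p$, Theorems 3 and 4 hold for Problem 2 with $\theta_p$ in place of $\theta_2$, with constants depending on $p$, and with no condition on $\ell$. The upper bound uses the descent rule of Appendix A.3 and counts only queries.

Since $\sum_{j\le p}H_j=(p+1)H_p-p$, the two endpoints are
$$\theta_p(0)=d^{-(p+1)H_p/2},\qquad\theta_p(\infty)=d^{-p/2}.$$
For $p=1,2,3$, the deterministic exponents are $1$, $9/4$ and $11/3$.

## 4 Overview of Analysis

This section explains the case $p=2$ in normalized units and ignores logarithms. Complete proofs for all $p$ are in the appendices.

### 4.1 Efficient algorithm

Let $\Delta_h$ be a coordinatewise difference approximation to $\nabla$ that has step $h$ and is exact on quadratics. We estimate the Hessian by $\Delta_{h_1}\Delta_{h_2}f$. Replacing the differences by derivatives one at a time bounds the spectral-norm error by
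$$\sqrt d\,h_1+\frac{d\,h_2^2}{h_1}+\frac{d\,\nu}{h_1h_2}.$$
The first two terms allow $h_1\approx d^{-1/2}$ and $h_2\approx d^{-3/4}$. The third then allows $\nu\approx d^{-9/4}$.

Differentiating a random smoothing of radius $r$ amplifies the error by $\sqrt d/r$, just as a difference with step $r$ does. Its bias, however, has no factor of the dimension. We can therefore replace by smoothing every difference whose step is shorter than $r$, and this gives formula (1).

### 4.2 Lower bound

Run the algorithm on the zero function, and let $Q$ be the set from Definition 2. A random unit vector $v$ has correlation at most $\eta\approx d^{-1/2}$ with every difference of points of $Q$. Write $t=\langle v,x\rangle$.

The saddle $-t^2/2$ has size $1/d$ at typical points at distance one. To go below $1/d$, we must cancel its values on $Q$ without changing its Hessian much.

On $Q$, the function $t$ is $\eta$-Lipschitz. Averaging its values on $Q$ at scale $h$ gives a function $g$ that is within $\eta h$ of $t$ on $Q$ and has $\|\nabla^kg\|\lesssim\eta h^{1-k}$. Thus $t-g$ is small on $Q$, although its gradient is close to $v$ everywhere.

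Let $g_1$ and $g_2$ be these averages at scales $h_1=\eta$ and $h_2=\eta^{3/2}$. Set
$$G=\tfrac12(t-g_1)^2-\tfrac12(g_2-g_1)^2=\tfrac12(t-g_2)(t+g_2-2g_1).$$
The first form is the one to differentiate: it gives $\nabla^2G\approx vv^\top$ and a bounded third derivative. The second form shows that
$$|G|\lesssim\eta^2(h_1+r)(h_2+r)\approx\theta_2(r)$$
at typical points within distance $r$ of $Q$. An oracle with this much error can answer zero at every query, while the true target $-G$ has a saddle at the output.

## 5 Applications

**Derivative-free optimization.** Take $p=1$, so that $\rho=\ell$. In the parameter range of Theorem 5, the smallest gradient norm that polynomially many queries can guarantee is, up to polylogarithmic factors,
$$\sqrt{d\,\ell\nu}\quad\text{deterministically},\qquad d^{1/4}\sqrt{\ell\nu}\quad\text{with randomization}.$$
Hence no deterministic interpolation or direct-search method improves polynomially on the limiting accuracy of forward differences.

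**Certifying a local minimum.** Apply Theorem 4 to an algorithm that queries a fixed list of $N$ points and outputs one of them. Above the deterministic threshold, seeing $f=0$ on the list does not prove that the output is an $\epsilon$-SOSP. Between normalized errors of about $d^{-9/4}$ and $1/d$, a local minimum can therefore be found efficiently but cannot always be certified by polynomially many values.

**Empirical risks.** The hard pairs can arise from sampling. Suppose $\nu\le B$, let $z\sim\mathrm{Bernoulli}(\nu/B)$, and define the loss
$$L(x;z)=f(x)+z\,\frac B\nu\,\big(F(x)-f(x)\big).$$
Then $|L|\le3B$ and $\mathbb EL=F$. With $n\le B/(10\nu)$ samples, all sampled losses equal $f$ with probability at least $0.9$. In the range of Theorem 4, a deterministic learner with polynomially many loss evaluations thus needs $\Omega(B\sqrt\rho\,d^{9/4}/(\Lambda\epsilon^{1.5}))$ samples, even with access to the individual losses.

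## Appendix A. Efficient Algorithm

We use normalized units and may assume $r\le1$. Let $c\le1/(p+1)$ be a small positive constant. Define
$$h_j=c\,d^{-H_j/2},\qquad J=\#\{1\le j\le p:\ d^{-H_j/2}>r\}.$$
Set $\sigma=0$ if $J=p$, and $\sigma=cr/\sqrt d$ otherwise. The identity $\sum_{j<i}H_j=iH_i-i$ gives
$$\frac{d^{i/2}\,h_i^{\,i}}{h_1\cdots h_{i-1}}=c\qquad(1\le i\le p).\tag{2}$$

### A.1 Properties of the smoothing

Let $y\in\mathbb R^d$ have independent coordinates with density $\kappa(t)\propto(1-t^2)^{2p}$ on $[-1,1]$. Define
$$S\phi(x)=\sum_{l=1}^{p+1}\beta_l\,\mathbb E\,\phi(x+l\sigma y),\qquad\beta_l=(-1)^{l+1}\binom{p+1}{l}.$$
Every perturbation $l\sigma y$ has length at most $r$. When $\sigma=0$, the operator $S$ is the identity.

**Lemma 6.**

1. The tensor $\nabla^pSF$ is $O(1)$-Lipschitz, and $\|\nabla^kSF-\nabla^kF\|\lesssim c$ for $1\le k\le p$.
2. Let $\sigma>0$ and $0\le n\le p$. There is an explicit tensor $K_n(y)$ with $\mathbb E\,K_n[u_1,\dots,u_n]^2\lesssim1$ for all unit vectors $u_i$, such that every bounded measurable $\phi$ satisfies
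$$\nabla^nS\phi(x)=\sum_l\beta_l(-l\sigma)^{-n}\,\mathbb E[\phi(x+l\sigma y)K_n(y)].$$
In particular, $\|\nabla^nS\phi\|\lesssim\sigma^{-n}\|\phi\|_\infty$.

*Proof.* The Lipschitz bound holds because $\sum_l|\beta_l|=O(1)$. Differences of order $p+1$ annihilate polynomials of degree at most $p$, so $S$ reproduces these polynomials. Apply this to the Taylor polynomial of $\nabla^kF$ at $x$ of degree $p-k$. The remainder contributes $O((\sigma\sqrt d)^{p+1-k})=O(c)$.

For part 2, differentiate the density under the integral. This gives the stated formula, with a symmetric tensor satisfying
$$K_n[u^n]=\sum_{|\alpha|=n}\frac{n!}{\alpha!}\,u^\alpha\prod_i\frac{\kappa^{(\alpha_i)}(y_i)}{\kappa(y_i)}.$$
For $1\le j\le p$, the variable $\kappa^{(j)}(y_i)/\kappa(y_i)$ has mean zero. Its variance is $O(1)$, because $(\kappa^{(j)})^2/\kappa\lesssim(1-t^2)^{2p-2j}$.

Terms whose multi-indices have different supports are therefore orthogonal, and each support carries $O(1)$ multi-indices. For a unit vector $u$, it follows that $\mathbb EK_n[u^n]^2\lesssim\sum_\alpha u^{2\alpha}\le1$. Polarization and the Cauchy–Schwarz inequality finish the proof. ∎

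### A.2 Nested differences

Fix weights $\lambda_0,\dots,\lambda_p$ such that $\sum_l\lambda_lP(l)=P'(0)$ for all polynomials $P$ of degree at most $p$. For a tensor-valued function $\phi$, let
$$\Delta_h\phi(x)=\sum_{i=1}^de_i\otimes\frac1h\sum_{l=0}^p\lambda_l\,\phi(x+lhe_i).$$
Since $\|\sum_ie_i\otimes T_i\|\le\sqrt d\max_i\|T_i\|$, we have
$$\|\Delta_h\phi\|_\infty\lesssim\frac{\sqrt d}{h}\|\phi\|_\infty,\qquad\|\Delta_h\phi-\nabla\phi\|_\infty\lesssim\sqrt d\,h^n.\tag{3}$$
The second bound follows from Taylor's theorem whenever $1\le n\le p$ and $\nabla^n\phi$ is $O(1)$-Lipschitz.

Our estimator of $\nabla^kF(x)$ is
$$T_k=\Delta_{h_1}\cdots\Delta_{h_j}\nabla^{k-j}Sf(x),\qquad j=\min(k,J).\tag{4}$$

**Lemma 7.** If $c$ is small enough and $\nu\le c^{p+1}\theta_p(r)$, then $\|T_k-\nabla^kF(x)\|\le1/20$ for $1\le k\le p$.

*Proof.* First replace $f$ by $F$ in (4). By (3) and Lemma 6, the change is at most a constant times
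$$\nu\prod_{i=1}^k\frac{\sqrt d}{c\max\{r,d^{-H_i/2}\}}\le\frac{\nu}{c^p\,\theta_p(r)}\le c.$$
Next, telescope:
$$\Delta_{h_1}\cdots\Delta_{h_j}\nabla^{k-j}SF-\nabla^kSF=\sum_{i=1}^j\Delta_{h_1}\cdots\Delta_{h_{i-1}}(\Delta_{h_i}-\nabla)\nabla^{k-i}SF.$$
The function $\nabla^{k-i}SF$ has an $O(1)$-Lipschitz derivative of order $p-k+i\ge i$. By (3) and (2), each summand is $O(c)$. Finally, $\|\nabla^kSF-\nabla^kF\|\lesssim c$ by Lemma 6. The total error is $O(c)$. ∎

### A.3 Proof of Theorem 3 and the upper bound in Theorem 5

Take $c_0=c^{p+1}$. If $\sigma=0$, then (4) is computed exactly from $O(d^p)$ values.

Otherwise $\sigma$ and all $h_j$ are at least $1/\mathrm{poly}(d)$. By Lemma 6, each entry of $T_k$ is the mean of a random variable that uses $O(1)$ values of $f$ and has variance $\mathrm{poly}(d,B)$. The median-of-means estimator recovers all entries to within $d^{-p}/20$ with probability $1-\delta'$, using $\mathrm{poly}(d,B,\log(1/\delta'))$ queries. In both cases we obtain tensors with
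$$\|\hat T_k-\nabla^kF(x)\|\le0.1 .$$
We use fresh randomness at each iteration and take $\delta'$ to be $\delta$ divided by the iteration bound below. We stop if that bound is exceeded.

*Problem 1.* A gradient step decreases $F$ by at least
$$\|g\|(\|g\|/2-0.1)/\ell\ge0.3/\ell.$$
A negative-curvature step changes $F$ by at most $0.1-0.4+1/6<-1/8$. The algorithm therefore stops after $O(1+B+B\ell)$ iterations. At that point $\|\nabla F\|\le1$ and $\lambda_{\min}(\nabla^2F)\ge-1$.

*Problem 2.* On the unit ball, the model $\sum_{k=1}^p\hat T_k[u^k]/k!$ differs from $F(x+u)-F(x)$ by at most
$$\frac{e-1}{10}+\frac1{(p+1)!}<\frac34.$$
If the minimum of the model on the ball is at most $-1$, move to a minimizer. This decreases $F$ by at least $1/4$, so it happens at most $8B$ times. Otherwise $F(x+u)\ge F(x)-7/4$ on the ball, and $x$ is a solution.

On the input $f=0$, all estimates vanish and the algorithm returns its starting point. All its queries are within distance $r$ of a fixed stencil of $O(d^p)$ points. It therefore has noise radius $r$ with a polynomial budget. ∎

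## Appendix B. Constructing Hard Functions

We again use normalized units. Set
$$m=\lceil\log_2(Nd)\rceil,\qquad\eta=5\sqrt{m/d}.$$
Since $m\ge4$ and $d\ge m^C$, a large $C$ makes $\eta$ smaller than any prescribed constant times any prescribed negative power of $m$. The lower bounds rest on the following proposition.

**Proposition 8.** Let $1\le|Q|\le N$ and $r\in[0,\infty]$. There is a random $C^\infty$ function $\Phi$ on $\mathbb R^d$ with these properties.

**(a)** With probability at least $1-N^{-3}$, we have $\|\nabla^k\Phi\|_\infty\lesssim m^{p+1}$ for $0\le k\le p+1$.

**(b)** Fix $x$ with $\operatorname{dist}(x,Q)\le r$. With probability at least $1-N^{-3}$, we have $|\Phi(x)|\lesssim m^{p^2}\theta_p(r)$, and some unit vector $u$ satisfies
$$|\nabla^k\Phi(x)[u^k]|\lesssim m^p\eta\quad(1\le k<p),\qquad\nabla^p\Phi(x)[u^p]\le-\tfrac12 .$$

In Sections B.1 and B.2, $v$ is a fixed unit vector such that
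$$|\langle v,q-q'\rangle|\le\eta\|q-q'\|\qquad\text{for all }q,q'\in Q.\tag{5}$$

### B.1 Averaging a linear function over $Q$

For a scale $h>0$, define
$$\mu_q(x)=\sqrt{h^2+\|x-q\|^2},\qquad Z=\sum_{q\in Q}\mu_q^{-2m},\qquad w_q=\frac{\mu_q^{-2m}}Z,\qquad g=\sum_{q\in Q}w_q\,\langle v,q\rangle.$$
These functions are smooth. Let $D(x)=\min_q\mu_q(x)$. This quantity appears only in bounds and is never differentiated.

**Lemma 9.** Fix $x$ and a nearest point $q_0\in Q$. For $0\le k\le p+1$, at the point $x$,
$$\|\nabla^kZ\|\lesssim Z\,(m/D)^k,\qquad\|\nabla^k(g-\langle v,q_0\rangle)\|\lesssim\eta D\,(m/D)^k.$$

*Proof.* The quadratic $\mu_q^2$ has gradient of norm at most $2\mu_q$ and Hessian $2I$. The chain rule gives
$$\|\nabla^k\mu_q^{-2m}\|\lesssim\mu_q^{-2m}(m/\mu_q)^k\le\mu_q^{-2m}(m/D)^k.$$
Summing over $q$ proves the first claim. The quotient rule then gives $\|\nabla^kw_q\|\lesssim w_q(m/D)^k$.

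If $\mu_q>2D$, then $w_q\mu_q\le D(D/\mu_q)^{2m-1}\le D/N$. Hence $\sum_qw_q\mu_q\le3D$.

The weights sum to one, so $g-\langle v,q_0\rangle=\sum_qw_q\langle v,q-q_0\rangle$. By (5), $|\langle v,q-q_0\rangle|\le2\eta\mu_q(x)$. Differentiating term by term proves the second claim. ∎

### B.2 Combining the scales

Define the Goncharov polynomials by $P(t;\,)=1$ and
$$P(t;z_1,\dots,z_n)=\int_{z_n}^tP(t';z_1,\dots,z_{n-1})\,dt'.$$
They are homogeneous of degree $n$, and they are unchanged when all their arguments are shifted equally. They satisfy
$$\partial_tP(t;z_1,\dots,z_n)=P(t;z_1,\dots,z_{n-1}),\tag{6}$$
$$\partial_{z_j}P(t;z_1,\dots,z_n)=-P(z_j;z_1,\dots,z_{j-1})\,P(t;z_{j+1},\dots,z_n),\tag{7}$$
$$|P(t;z_1,\dots,z_n)|\le\prod_{j=1}^n\operatorname{diam}\{t,z_j,\dots,z_n\}.\tag{8}$$
Identity (6) and the case $n=j$ of (7) are immediate. The other cases of (7) follow by integration. Bound (8) follows by induction on $n$, since $t'$ lies between $z_n$ and $t$.

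For $1\le j\le p$, let $g_j$ and $D_j$ be the functions of Section B.1 at scale $h=\eta^{H_j}$. Our function is
$$G(x)=P\big(\langle v,x\rangle;\,g_1(x),\dots,g_p(x)\big).$$
Call $x$ *typical* if $|\langle v,x-q_0\rangle|\le\eta\|x-q_0\|$ for some nearest point $q_0\in Q$.

**Lemma 10.**

1. At every point, $\|\nabla^{p+1}G\|\lesssim m^{p+1}$ and $\|\nabla^pG-v^{\otimes p}\|\lesssim m^p\eta$.
2. At every point, $\|\nabla^kG\|\lesssim m^kD_1^{p-k}$ for $0\le k\le p$.
3. At typical points, $|G|\lesssim\eta^pD_1\cdots D_p$, and $\|\nabla^kG\|\lesssim m^k\eta D_1^{p-k}$ for $1\le k<p$.

*Proof.* Fix $x$ and a nearest point $q_0$, chosen to witness typicality if $x$ is typical. All bounds are evaluated at $x$, and the numbers $D_j=D_j(x)$ are treated as constants.

*Step 1: the scales.* Put $D_0=D_1/\eta$. Then $D_0\ge1$ and $D_0\ge D_1\ge\dots\ge D_p$. For $i\ge2$, the $i$-th scale is $\eta^{1/i}$ times the previous one, so $D_i/D_{i-1}\ge\eta^{1/i}$. The same holds for $i=1$ by the definition of $D_0$. Multiplying the inequalities $\eta D_{i-1}^i\le D_i^i$ over $a<i\le j$ gives
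$$\eta^{j-a}\prod_{a<i<j}D_i\le\frac{D_j^{\,j}}{D_a^{\,a+1}}\qquad(0\le a<j\le p).\tag{9}$$

*Step 2: a recursion for the gradient.* For $0\le a\le b\le p$ and $a<j\le p$, define
$$I_{a,b}=P(\langle v,\cdot\rangle;g_{a+1},\dots,g_b),\qquad E_{a,j}=P(g_j;g_{a+1},\dots,g_{j-1})\,\nabla g_j .$$
Thus $G=I_{0,p}$ and $I_{a,a}=1$. For $a<b$, identities (6) and (7) give
$$\nabla I_{a,b}=I_{a,b-1}\,v-\sum_{j=a+1}^bI_{j,b}\,E_{a,j}.\tag{10}$$
Lemma 9 gives $|g_j-\langle v,q_0\rangle|\lesssim\eta D_j$. Also $|\langle v,x-q_0\rangle|\le D_p$, which improves to $\eta D_p$ if $x$ is typical. By (8),
$$|I_{a,b}|\lesssim\prod_{a<j\le b}D_j\ \ \text{always},\qquad|I_{a,b}|\lesssim\prod_{a<j\le b}\eta D_j\ \ \text{if $x$ is typical}.\tag{11}$$

*Step 3: derivatives of $E_{a,j}$.* Let $Y_i=(g_i-\langle v,q_0\rangle)/(\eta D_i)$. For $i\le j$ and $0\le k\le p+1$, Lemma 9 gives $\|\nabla^kY_i\|\lesssim(m/D_j)^k$.

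By shift invariance, $P(g_j;g_{a+1},\dots,g_{j-1})$ is a polynomial in $Y_{a+1},\dots,Y_j$. By (8), this polynomial is bounded by $\prod_{a<i<j}2\eta D_i$ on the cube $|Y_i|\le1$. Its degree and its number of variables are at most $p$, so its coefficients obey the same bound up to a constant.

Lemma 9 also gives $\|\nabla^{k+1}g_j\|\lesssim m\eta(m/D_j)^k$. The product rule and (9) now yield, for $0\le k\le p$,
$$\|\nabla^kE_{a,j}\|\lesssim m\Big(\frac m{D_j}\Big)^k\eta^{j-a}\prod_{a<i<j}D_i\le m^{k+1}\frac{D_j^{\,j-k}}{D_a^{\,a+1}}.\tag{12}$$

*Step 4: derivatives of $I_{a,b}$.* We claim that
$$\|\nabla^kI_{a,b}\|\lesssim m^kD_a^{\,b-a-k}\qquad(0\le k\le b+1).\tag{13}$$
We use induction on $b-a$. The case $a=b$ is trivial, and the case $k=0$ follows from (11).

Otherwise, differentiate (10) another $k-1$ times. The first term satisfies the claimed bound by induction, since $k-1\le b$. For each of the other terms, the product rule, the induction hypothesis and (12) give
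$$\|\nabla^{k-1}(I_{j,b}E_{a,j})\|\lesssim\sum_{l=0}^{k-1}m^lD_j^{\,b-j-l}\cdot m^{k-l}\frac{D_j^{\,j-k+1+l}}{D_a^{\,a+1}}\lesssim m^k\frac{D_{a+1}^{\,b+1-k}}{D_a^{\,a+1}}.\tag{14}$$
The last step uses $b+1-k\ge0$ and $D_j\le D_{a+1}$. Since $D_{a+1}\le D_a$, this proves (13).

*Step 5: conclusion.* Taking $a=0$, $b=p$ and $k=p+1$ in (13) gives
$$\|\nabla^{p+1}G\|\lesssim m^{p+1}/D_0\le m^{p+1}.$$
For $a=0$, the right side of (14) equals $m^k\eta D_1^{b-k}$. Applying (10) repeatedly therefore gives, for $k\le p$,
$$\|\nabla^kG-I_{0,p-k}\,v^{\otimes k}\|\lesssim m^k\eta D_1^{p-k}.$$
Together with (11) and $I_{0,0}=1$, this proves the remaining claims. ∎

### B.3 Proof of Proposition 8

**Case $r\le1$.** Draw $v$ uniformly from the unit sphere. For each fixed vector $z$, the standard bound on spherical caps gives
$$\Pr\big(|\langle v,z\rangle|>\eta\|z\|\big)\le2e^{-d\eta^2/2}\le N^{-9}.$$
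Hence, with probability at least $1-N^{-3}$, condition (5) holds and a given point $x$ is typical.

It remains to cut $G$ off far from $Q$. Take $Z$ and $D$ at scale $h=1$, and put $R=Z^{-1/(2m)}$. Since $D^{-2m}\le Z\le ND^{-2m}$, we have $D/\sqrt2\le R\le D$. By Lemma 9 and the chain rule,
$$\|\nabla^kR\|\lesssim R(m/D)^k\le m^k\qquad(1\le k\le p+1).$$
Fix a smooth $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,2]$ and $0$ on $[3,\infty)$. Set
$$\Phi=-\chi(R)\,G.$$
On the support of $\Phi$ we have $D_1\le D\le3\sqrt2$. Lemma 10 and the product rule thus give (a).

If $\operatorname{dist}(x,Q)\le r\le1$, then $\Phi=-G$ near $x$, and $D_j(x)\le\eta^{H_j}+r$. If $x$ is also typical, then
$$|\Phi(x)|\lesssim\eta^p\prod_{j=1}^p(\eta^{H_j}+r)\lesssim m^{p^2}\theta_p(r).$$
The derivative bounds in (b) follow from Lemma 10 with $u=v$.

**Case $r>1$.** Here the set $Q$ is not needed. With independent standard Gaussian coefficients $\xi_\omega,\xi'_\omega$, let
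$$\psi(x)=\frac1{\sqrt{d\,2^d}}\sum_{\omega\in\{\pm1\}^d}\big(\xi_\omega\cos\langle\omega,x\rangle+\xi'_\omega\sin\langle\omega,x\rangle\big),\qquad\Phi=-\frac{\psi^p}{p!}.$$
For unit vectors $u_i$, the variable $\nabla^k\psi(x)[u_1,\dots,u_k]$ is a centered Gaussian. Its variance is $d^{-1}\mathbb E_\omega\prod_i\langle\omega,u_i\rangle^2\lesssim1/d$, by the inequalities of Hölder and Khintchine.

The function $\psi$ is $2\pi$-periodic in each coordinate, and its frequencies have norm $\sqrt d$. Bernstein's inequality for trigonometric sums gives $\|\nabla^{k+1}\psi\|_\infty\le\sqrt d\,\|\nabla^k\psi\|_\infty$. Up to a constant factor, $\|\nabla^k\psi\|_\infty$ is therefore attained with $x$ in a grid of spacing at most $1/d$ on $[0,2\pi]^d$ and each $u_i$ in a $\frac12$-net of the sphere.

There are $e^{O(d\log d)}$ such choices. By a union bound, with probability at least $1-e^{-d}$,
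$$\|\nabla^k\psi\|_\infty\lesssim\sqrt{\log d}\le\sqrt m\qquad(0\le k\le p+1).$$
This proves (a).

For fixed $x$, we have $\psi(x)\sim\mathcal N(0,1/d)$ and $\nabla\psi(x)\sim\mathcal N(0,I/d)$. Except with probability $3e^{-d\eta^2/4}$,
$$|\psi(x)|\le\eta,\qquad\|\nabla\psi(x)\|^2\ge1-\eta.$$
The total failure probability is below $N^{-3}$. Outside these events, $|\Phi(x)|\le\eta^p\lesssim m^{p/2}\theta_p(r)$.

Let $u$ be the direction of $\nabla\psi(x)$. For $k<p$, every term of $\nabla^k\Phi(x)[u^k]$ contains a factor $\psi(x)$, so this derivative is $O(m^p\eta)$. In the same way,
$$\nabla^p\Phi(x)[u^p]=-\|\nabla\psi(x)\|^p+O(m^p\eta)\le-\tfrac12.$$
This proves (b). ∎

### B.4 Proof of Theorem 4 and the lower bound in Theorem 5

Let $F_0$ and $Q$ be given by Definition 2. Let $L=O(m^{p+1})$, with $L\ge1$, be the bound in Proposition 8(a). Set
$$\tau=\frac1{16\,p!\,L},\qquad A=\frac{8\,p!}{\tau^p}.$$
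Both $A$ and $L$ are $m^{O(1)}$. Apply Proposition 8 to the set $\tau Q$ and the radius $\tau r$, and define
$$F_1(x)=A\,\Phi(\tau x),\qquad F=F_0+F_1,\qquad f=F_0+F_1\cdot\big(1-\chi(3|F_1|/\nu)\big).$$

*The pair is admissible.* Both functions are smooth. They agree wherever $|F_1|\ge\nu$ and differ by at most $|F_1|$ elsewhere, so $\|F-f\|_\infty\le\nu$. When (a) holds and $C$ is large,
$$\|\nabla^{p+1}F_1\|\le A\tau^{p+1}L=\tfrac12,\qquad|F_1|\le AL\le B/2.$$
Hence $|F|\le B$ and $\nabla^pF$ is $1$-Lipschitz. For Problem 1 we also have $\|\nabla^2F\|\le\frac12+16L\le\ell$.

*The function $F_1$ is hidden at good points.* Call $x$ *good* if the conclusion of (b) holds at $\tau x$. Since $\theta_p$ is nondecreasing, a good point satisfies
$$|F_1(x)|\lesssim A\,m^{p^2}\theta_p(r).$$
For large $C$ this gives $|F_1(x)|\le\nu/2$. Thus $f=F_0$ in a neighborhood of $x$.

*Good points are not solutions.* Suppose (a) holds and $x$ is good, and let $u$ be the vector from (b). The function $F_0$ is $\frac12$-Lipschitz. Taylor's theorem applied to $F_1$ gives
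$$F(x+u)-F(x)\le\frac12+O(Am^p\eta)-\frac{A\tau^p}{2\,p!}+\frac1{2(p+1)!}\le-\frac{13}4+O(Am^p\eta)<-2.$$
So $x$ does not solve Problem 2. When $p=2$, we also have $\nabla^2F(x)[u,u]\le\frac12-8<-1$, so $x$ does not solve Problem 1.

*The algorithm sees only good points.* Run the algorithm on $F_0$ with a random seed independent of $\Phi$. With probability at least $0.9$, its queries and output are at most $N+1$ points, all within distance $r$ of $Q$. These points do not depend on $\Phi$.

Conditionally on such a seed, (a) holds and all these points are good with probability at least $1-(N+2)N^{-3}>0.98$. By Fubini's theorem, there is a fixed $\Phi$ satisfying (a) for which all these points are good with probability at least $0.8$ over the seed.

For each such seed, $f$ and $F_0$ agree near every query. By induction on the queries, the run on $f$ is identical to the run on $F_0$, even if the oracle also returns derivatives. Its output is a good point, and therefore not a solution. ∎
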